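\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=3cm, left=3cm, right=2cm, bottom=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hL}{\hat{L}}
\newcommand{\hx}{\hat{x}}
\newcommand{\dhx}{\dot{\hat{x}}}

\title{Explicit Lipschitz bounds in the calculus of variations under the sharp growth condition on the time derivative}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Oliveira and Smirnov gave an explicit Lipschitz bound for solutions of the basic problem of the calculus of variations when the Lagrangian is strongly convex in the velocity and $|\nabla_{(t,x)}L|\le\xi L+\delta$. We obtain an explicit bound under the condition $|L_t|\le\xi L^2+\delta$, with no regularity in $x$, and show that the exponent $2$ cannot be increased. More generally, for convex Lagrangians with coercivity of order $m>1$, the condition $|L_t|\le \xi L^\gamma+\delta$ guarantees Lipschitzian regularity exactly when $\gamma<1+2\sqrt{m-1}/m$ if $m<2$, and exactly when $\gamma\le2$ if $m\ge2$. The proof combines a change of time with an iteration over the level sets of the running cost.
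\end{abstract}

\section{Introduction}

A solution of a one-dimensional variational problem may have unbounded derivative even if the Lagrangian $L(t,x,u)$ is a polynomial, strongly convex in $u$ \cite{BaM}. One classical way to exclude this is to restrict $\nabla_xL$, as in the Tonelli--Morrey conditions (see \cite{ClV,Cl}). Another is to require
\begin{equation}\label{lin}
|L_t|\le \xi L+\delta(t)
\end{equation}
with integrable $\delta$ (see \cite{Ces,ClV}). Quantitative estimates of the Lipschitz constant were obtained by Dal Maso and Frankowska \cite{DF} in the autonomous case. Oliveira and Smirnov \cite[Theorem 2]{OS} gave an explicit one for $C^1$ Lagrangians that are strongly convex in $u$ and satisfy $|\nabla_{(t,x)}L|\le\xi L+\delta$. Later, Bettiol and Mariconda \cite{BM1,BM2} and Mariconda \cite{M} proved regularity and uniform bounds for discontinuous, nonconvex Lagrangians of slow growth. Their Condition (S) is a nonsmooth form of (\ref{lin}), so it is still linear in $L$.

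Here we determine which powers $L^\gamma$ may replace $L$ in (\ref{lin}) when $L$ is convex in $u$ and bounded below by a multiple of $|u|^m$. The closest earlier result we know is that of Sarychev and Torres \cite{ST}. For large velocities their condition allows $|\nabla_{(t,x)}L|$ to be of order $L^\beta|u|^{1-\beta}$ with $\beta<2$. This covers the powers $\gamma<2-1/m$, that is, $\gamma<3/2$ in the setting of \cite{OS}. We show that the exact range is
$$
\gamma<1+\frac{2\sqrt{m-1}}{m}\quad(1<m<2),\qquad\qquad \gamma\le2\quad(m\ge2).
$$
In this range we give an explicit Lipschitz bound, assuming only measurability in $x$ and no upper growth condition in $u$. For every other exponent we construct a smooth, strictly convex problem whose solutions are not Lipschitzian.

The comparison of a solution with its reparametrizations is a well-established tool \cite{AAB,DF}. In particular, slowing down the fast part of a trajectory and recovering the time on its slow part is the method of \cite{Cel,CF,M}. For $\gamma>1$ the resulting delay has a cost controlled by $\int L^\gamma dt$, which is not known to be finite. We therefore slow the trajectory down in two different ways. The most expensive part is brought to bounded speed, which saves cost. An intermediate part is slowed only until the Lagrangian falls to a prescribed level, which makes the delay cheaper. This yields a nonlinear inequality between the costs accumulated above two levels, and we iterate it.

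\section{Main results}

We write $|x|$ for the Euclidean norm of $x\in\R^n$ and $B_n$ for the closed unit ball. Trajectories are absolutely continuous, and relations involving their derivatives hold almost everywhere. For positive quantities, $f\asymp g$ means that $f/g$ and $g/f$ are bounded.

\subsection{Lipschitzian regularity of solutions}

We study the problem
\begin{equation}\label{P}
J(x)=\int_0^1L(t,x(t),\dot x(t))\,dt\rightarrow\inf,\qquad x(0)=0,\quad x(1)\in S,
\end{equation}
where $L:[0,1]\times\R^n\times\R^n\to\R$ is Borel measurable and bounded below, and $S\subset\R^n$ is any nonempty set. Let $\hx(\cdot)$ be a solution with $J(\hx)\le c<\infty$, let $X\subset\R^n$ contain $\hx([0,1])$, and put $\Omega=[0,1]\times X$. The following conditions are imposed for $(t,x)\in\Omega$ and $u\in\R^n$.

\vspace{3mm}

\noindent (H1) There are $m>1$ and $\alpha>0$ such that
$$
L(t,x,u)\ge\max\{1,(|u|/\alpha)^m\}.
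$$

\noindent (H2) There is $\Lambda\ge1$ such that $L(t,x,u)\le\Lambda$ for $|u|\le r_0=2\alpha(2c)^{1/m}$, and
$$
L(t,x,\lambda u)\le\lambda L(t,x,u)+\Lambda\quad\text{for all } u\in\R^n,\ \lambda\in[0,1].
$$

\noindent (H3) There are $\gamma\ge1$, $\xi\ge0$ and an integrable function $\delta\ge0$ such that every function $L(\cdot,x,u)$ is absolutely continuous and
$$
|L_t(t,x,u)|\le\xi L(t,x,u)^\gamma+\delta(t)\quad\text{for almost all } t.
$$

\vspace{3mm}

These constants can be found without knowing $\hx$. If $L$ is locally bounded, one may take $c=\int_0^1L(t,ta,a)\,dt$ with any $a\in S$. If (H1) holds for all $x$, one may take $X=\alpha cB_n$. If $L$ is convex in $u$, or merely convex along rays from the origin, then (H2) holds with $\Lambda=\sup_{\Omega\times r_0B_n}L$, provided this supremum is finite.

Condition (H1) with $m>2$ implies (H1) with $m=2$ and the same $\alpha$. For the regularity theorem we therefore take $1<m\le2$, both in (H1) and in $r_0$. Set
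$$
q=\frac{m}{m-1},\qquad s=\gamma-1,\qquad s_m=\frac{2\sqrt{m-1}}{m},
$$
$$
\delta_0=\int_0^1\delta(t)\,dt,\qquad \eta=(1+\xi)(2+\delta_0)^2,\qquad D=2\Lambda+2\delta_0+4\eta c,
$$
and
$$
d=\begin{cases}(s_m^2-s^2)/8, & \text{if } s<s_m,\\ e^{-35D}, & \text{if } m=\gamma=2,\end{cases}
\qquad\quad N=\frac{(2q^2)^{1/d}}{d},\qquad M=(4qD)^N.
$$

\begin{theorem}\label{th1}
Assume (H1)--(H3), where either $1<m<2$ and $\gamma<1+s_m$, or $m=2$ and $\gamma\le2$. Then
$$
L(t,\hx(t),\dhx(t))\le M\qquad\text{and}\qquad|\dhx(t)|\le\ell=\alpha M^{1/m}.
$$
If $\gamma<2-1/m$, these inequalities also hold with $M$ replaced by $(2D)^{q/(1-qs)}$.
\end{theorem}

Except when $m=\gamma=2$, the bound is polynomial in $D$, with a degree depending only on $m$ and $\gamma$. The proof compares $\hx$ only with its own reparametrizations. Hence the theorem remains true if an end-point cost or a state constraint $x(t)\in X$ is added to (\ref{P}).

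To compare with \cite{OS}, we recall the hypotheses used there:
\begin{itemize}
\item[(C1)] $L\in C^1$ and $L\ge\theta(|u|)>0$, where $\theta(r)/r\to\infty$ as $r\to\infty$;
\item[(C2)] $L(t,x,u)-\frac{\mu}{2}|u|^2$ is convex in $u$ for some $\mu>0$;
\item[(C3)] $|\nabla_{(t,x)}L|\le\xi L+\delta$ with constants $\xi,\delta>0$.
\end{itemize}
Under (C1), if $\theta(r)\ge r$ for $r\ge r_1$, the trajectory stays in the closed ball $X$ of radius $r_1+\int_0^1L(t,ta,a)\,dt$ about the origin. Put $\Lambda_1=\max_\Omega|\nabla_uL(t,x,0)|$.

\begin{corollary}\label{cor}
Assume (C1), (C2) and $|L_t|\le\xi L^2+\delta(t)$. Then $|\dhx(t)|\le\ell$, where $\ell$ is computed for the Lagrangian $\tilde L=L+1+\Lambda_1^2/\mu$ with $m=\gamma=2$ and $\alpha=2/\sqrt\mu$. If (\ref{lin}) is assumed in place of the quadratic condition, in particular under (C3), then $|\dhx(t)|\le4D/\sqrt\mu$.
\end{corollary}

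\begin{proof}
On $\Omega$ we have $L\ge\frac\mu2|u|^2-\Lambda_1|u|\ge\frac\mu4|u|^2-\Lambda_1^2/\mu$. So $\tilde L$ satisfies (H1). It satisfies (H2) by convexity and continuity, and (H3) because $0<L\le\tilde L$. Adding a constant to $L$ does not change the solutions.
\end{proof}

For example, Theorem \ref{th1} applies to
\begin{equation}\label{ex}
L=1+u^2+\kappa(\omega(x)-t)^2|u|^\nu,\qquad n=1,
\end{equation}
with $\nu=6$, any $\kappa>0$ and any locally bounded Borel function $\omega$, since $|L_t|\le2\sqrt\kappa L^2$. Already for $\omega(x)=x$ no smaller power of $L$ will do, as one sees by taking $|x-t|=u^{-2}$.

\subsection{Sharpness of the exponents}

Theorem \ref{th1} covers all the exponents for which regularity holds.

\begin{theorem}\label{th2}
Let $n=1$. In each of the following cases there are a Lagrangian $L$ with the stated properties and a number $a$ such that problem (\ref{P}) with $S=\{a\}$ has a solution, but has no Lipschitzian solution.
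\begin{enumerate}
\item Given $1<m<2$ and $\gamma\ge1+s_m$, or $m\ge2$ and $\gamma>2$:
$$
L\in C^\infty(\R^3),\qquad L_{uu}>0,\qquad L\ge\max\{1,|u/2|^m\},\qquad|L_t|\le L^\gamma.
$$
\item Given $\gamma>2$: $L$ satisfies (C1), (C2) and $|\nabla_{(t,x)}L|\le\xi L^\gamma$ for some $\xi>0$.
\end{enumerate}
\end{theorem}

By Corollary \ref{cor} and the second part, $2$ is the largest power of $L$ that can be put in (C3). Since $s_m\to0$ as $m\to1$, the first part also shows that under superlinearity alone no power $\gamma>1$ is admissible in (\ref{lin}).

\section{Proofs of main results}

We begin with two standard facts.

\subsection{Background notes}

\begin{proposition}\label{pr1}
Let $\lambda:[0,1]\to[1/2,\infty)$ be measurable with $\int_0^1\lambda\,dt=1$, and put $\varphi(t)=\int_0^t\lambda(r)\,dr$. Then $y=\hx\circ\varphi^{-1}$ is admissible for (\ref{P}) and
$$
J(y)=\int_0^1\lambda(t)\,L\Bigl(\varphi(t),\hx(t),\frac{\dhx(t)}{\lambda(t)}\Bigr)dt.
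$$
\end{proposition}

Indeed, $\varphi^{-1}$ is increasing and Lipschitzian, so $y$ is absolutely continuous. As $\varphi^{-1}$ maps null sets to null sets, the identity $y\circ\varphi=\hx$ gives $\dot y(\varphi(t))\lambda(t)=\dhx(t)$ almost everywhere. The formula is then the change of variables by the increasing absolutely continuous function $\varphi$.

The examples use Tonelli's existence theorem (see \cite{Ces}) in the following form.

\begin{proposition}\label{pr2}
If $L\in C^1$ is convex in $u$ and $L\ge(|u|/\alpha)^m$ everywhere, with $m>1$ and $\alpha>0$, then problem (\ref{P}) with $S=\{a\}$ has a solution.
\end{proposition}

\subsection{Proof of Theorem \ref{th1}}

Throughout this subsection $0\le s\le1$, $q\ge2$, $c\ge1$, $\eta\ge4$ and $D\ge18$. We write
$$
\hL(t)=L(t,\hx(t),\dhx(t)),\qquad Q_0=2\Lambda+2\delta_0,\qquad\delta_h(t)=\int_{[0,1]\cap[t-h,t+h]}\delta(r)\,dr.
$$
By Fubini's theorem, $\int_0^1\delta_h\,dt\le2h\delta_0$.

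\begin{lemma}\label{lem1}
Let $(t,x)\in\Omega$, $L(t,x,u)\le Y$ and $\eta Y^sh\le1$. If $t'\in[0,1]$ and $|t'-t|\le h$, then
$$
L(t',x,u)\le Y+\eta hY^\gamma+\delta_h(t').
$$
\end{lemma}

\begin{proof}
Put $b=2+\delta_0$, so that $\xi b^\gamma<\eta$. As long as $L(\cdot,x,u)\le bY$ between $t$ and $t'$, condition (H3) gives
$$
L(t',x,u)\le Y+\xi b^\gamma Y^\gamma h+\delta_h(t')<2Y+\delta_0\le bY,
$$
where we used $Y\ge1$. By continuity the value $bY$ is not reached within distance $h$ of $t$. Hence the first inequality holds for all the points $t'$ in question.
\end{proof}

The next lemma is the only place where optimality is used.

\begin{lemma}\label{lem2}
Let $K\ge D$, and let $\{\hL>K\}$ be the union of disjoint measurable sets $A$ and $B$. Put
$$
h=\int_B\hL^{1/m}dt+\frac1K\int_A\hL\,dt.
$$
If $2\eta K^sh\le1$, then
\begin{equation}\label{key}
\int_B\hL\,dt\le h\Bigl(Q_0+4\eta\int_{[0,1]\setminus B}\hL\min\{\hL,K\}^s\,dt\Bigr).
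\end{equation}
\end{lemma}

\begin{proof}
Set $\lambda=\hL^{1/m}$ on $B$ and $\lambda=\hL/K$ on $A$. Then $\lambda\ge1$ on $A\cup B$, $\int_{A\cup B}\lambda\,dt=h$, and
$$
h_0=\int_{A\cup B}(\lambda-1)\,dt\le h\le1/8.
$$
The set $\{\hL\le2c\}$ has measure at least $1/2$ and does not meet $A\cup B$. Choose in it a subset $G$ of measure $2h_0$. Put $\lambda=1/2$ on $G$ and $\lambda=1$ on $E=[0,1]\setminus(A\cup B\cup G)$. Then $\int_0^1\lambda\,dt=1$, and the function $\varphi$ of Proposition \ref{pr1} satisfies $|\varphi(t)-t|\le h_0\le h$. We estimate the integrand $I=\lambda L(\varphi,\hx,\dhx/\lambda)$ on each of the four sets.

By (H1), $|\dhx|/\lambda\le\alpha\le r_0$ on $B$ and $|\dhx|/\lambda\le r_0$ on $G$. So (H2) gives
$$
I\le\Lambda\lambda\quad\text{on }B\cup G.
$$
On $A$, (H2) gives $L(t,\hx,\dhx/\lambda)\le K+\Lambda\le2K$. Lemma \ref{lem1} applies with $Y=K+\Lambda$, and after multiplication by $\lambda=\hL/K$ it yields
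$$
I\le\hL+\Lambda\lambda+4\eta h\hL K^s+\lambda\delta_h(\varphi)\quad\text{on }A.
$$
On $E$ the same lemma applies with $Y=\hL\le K$, so
$$
I\le\hL+\eta h\hL^{1+s}+\lambda\delta_h(\varphi)\quad\text{on }E.
$$
Now $\int_{A\cup B\cup G}\lambda\,dt\le2h$ and $\int_0^1\lambda\delta_h(\varphi)\,dt=\int_0^1\delta_h\,dt\le2h\delta_0$. Adding the estimates, we get
$$
J(y)\le J(\hx)-\int_B\hL\,dt+h\Bigl(Q_0+4\eta\int_{[0,1]\setminus B}\hL\min\{\hL,K\}^s\,dt\Bigr).
$$
Since $J(\hx)\le J(y)$, this proves (\ref{key}).
\end{proof}

For $K\ge1$ define
$$
F(K)=4\eta\int_{\{\hL>K\}}\hL\,dt,\qquad Q(K)=Q_0+4\eta\int_0^1\hL\min\{\hL,K\}^s\,dt.
$$
Our aim is to show that $F(M)=0$. The function $F$ is nonincreasing, and
\begin{equation}\label{FQ}
F(K)\le D,\qquad K^sF(K)\le Q(K)\le DK^s.
\end{equation}
By Fubini's theorem,
\begin{equation}\label{dQ}
Q(K')-Q(K)=s\int_K^{K'}F(r)r^{s-1}dr,\qquad1\le K\le K'.
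\end{equation}

\begin{lemma}\label{lem3}
Let $K\ge D$, $1/q\le j\le1$ and $2Q(K)\le K^j$. Then
\begin{equation}\label{rec}
F(K^{qj})\le K^{j-1}F(K)\le\tfrac12K^{2j-1-s}.
\end{equation}
If $j=1/q$, then $\hL\le K$ almost everywhere.
\end{lemma}

\begin{proof}
The second inequality follows from (\ref{FQ}). Suppose the first one fails. Since $K^{qj}\ge K$, we then have $F(K)>0$, and there is a measurable set $B\subset\{\hL>K^{qj}\}$ with
$$
4\eta\int_B\hL\,dt=K^{j-1}F(K).
$$
Let $A=\{\hL>K\}\setminus B$. On $B$ we have $\hL^{1/m}=\hL^{1-1/q}\le K^{-j}\hL$, while $4\eta\int_A\hL\,dt<F(K)$. Therefore the number $h$ of Lemma \ref{lem2} satisfies $4\eta h<2F(K)/K$. In particular
$$
2\eta K^sh\le K^{s-1}F(K)\le Q(K)/K\le1.
$$
So (\ref{key}) applies and gives
$$
K^{j-1}F(K)\le4\eta h\,Q(K)<\frac{2F(K)Q(K)}{K}\le K^{j-1}F(K),
$$
a contradiction. For $j=1/q$, (\ref{rec}) reads $F(K)\le K^{1/q-1}F(K)$, whence $F(K)=0$.
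\end{proof}

If $s<1$, then (\ref{FQ}) allows us to apply this lemma for all large $K$. If $s=1$, it does not, and we must first show that the cost cannot concentrate at very high levels.

\begin{lemma}\label{lem4}
Let $m=\gamma=2$, $\varepsilon=e^{-17D}$ and $K_0=(8D)^{6^{9D}}$. Then
\begin{equation}\label{crit}
Q(K)\le\tfrac14K^{1-\varepsilon}
\end{equation}
for all $K\ge K_0$.
\end{lemma}

\begin{proof}
Put $k_i=(8D)^{6^i}$. Since $0\le F\le D$, there is an integer $i$ with $0\le i<\lceil8D\rceil$ such that $k=k_i$ satisfies
$$
F(k)-F(k^6)\le1/8.
$$
Take $K=k^2$, $B=\{\hL>k^6\}$ and $A=\{k^2<\hL\le k^6\}$ in Lemma \ref{lem2}. Since $k\ge8D$,
$$
4\eta h\le\frac{D}{k^3}+\frac1{8k^2}\le\frac1{4k^2},
$$
so the lemma applies. Splitting the integral at the level $k$, we see that the bracket in (\ref{key}) is at most
$$
Dk+k^2\bigl(F(k)-F(k^6)\bigr)\le k^2/4.
$$
Hence $F(k^6)\le1/16$. We also have $K_0\ge k_{i+2}=k^{36}\ge16Dk^6$. By (\ref{FQ}) and (\ref{dQ}),
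\begin{equation}\label{small}
Q(K)\le Dk^6+K/16\le K/8\qquad\text{for all }K\ge K_0.
\end{equation}

Since $2\cdot6^9<e^{17}$ and $2\log_2(8D)\le2^D$, we have $K_0^{2\varepsilon}\le2$. Thus (\ref{small}) implies (\ref{crit}) on $[K_0,K_0^2]$.

Suppose that (\ref{crit}) holds on $[K_0,R]$ for some $R\ge K_0^2$. For $K$ in this interval define $j$ by $K^j=K^{1-\varepsilon}/2$. Then $1/2\le j\le1$ and $2Q(K)\le K^j$, so Lemma \ref{lem3} gives
$$
F(K^2)\le F(K^{2j})\le\tfrac12K^{2j-2}=\tfrac18K^{-2\varepsilon}.
$$
Consequently
$$
F(r)\le\tfrac18r^{-\varepsilon}\le\frac{d}{dr}\Bigl(\tfrac14r^{1-\varepsilon}\Bigr),\qquad K_0^2\le r\le R^2.
$$
Integrating from $K_0^2$ and using (\ref{dQ}), we obtain (\ref{crit}) on $[K_0,R^2]$. The lemma follows by induction.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{th1}]
By (H1) it suffices to bound $\hL$. If $\gamma<2-1/m$, that is, $qs<1$, then $K=(2D)^{q/(1-qs)}$ satisfies $K\ge D$ and $2Q(K)\le2DK^s=K^{1/q}$. Lemma \ref{lem3} gives the last assertion of the theorem.

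In the general case we lower the exponent $j$ step by step in the statement
\begin{equation}\label{ind}
2Q(K)\le K^j\quad\text{for all }K\ge R.
\end{equation}
Put $R_0=(4qD)^{1/d}$. Let $j_0=1$ if $s<s_m$, and $j_0=1-\varepsilon$ if $m=\gamma=2$. Then (\ref{ind}) holds for $(j_0,R_0)$. In the first case this follows from (\ref{FQ}), because $1-s\ge(1-s^2)/2\ge d$. In the second case it follows from Lemma \ref{lem4}, because $R_0\ge K_0$.

Introduce the function
$$
g(j)=s+\frac{2j-1-s}{qj}.
$$
Since $s_m^2=4(q-1)/q^2$, completing the square gives
\begin{equation}\label{square}
j\,\bigl(j-g(j)\bigr)=\Bigl(j-\frac s2-\frac1q\Bigr)^2+\frac{s_m^2-s^2}{4}.
\end{equation}
If $s<s_m$, the right-hand side is at least $2d$. If $m=\gamma=2$, it equals $(1-j)^2$, which for $j\le j_0$ is at least $\varepsilon^2\ge2d$. In both cases
\begin{equation}\label{gain}
g(j)\le j-2d\quad\text{for }0<j\le j_0,\qquad\text{and}\qquad d\le\frac1{2q}.
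\end{equation}

Assume that (\ref{ind}) holds for some $1/q<j\le j_0$ and $R\ge R_0$. We claim that it holds for $(j',R^{2q^2})$, where $j'=\max\{j-d,1/q\}$. For $r\ge R^q$, apply (\ref{rec}) with $K=r^{1/(qj)}\ge R$. Together with (\ref{gain}) this gives
$$
2F(r)r^s\le r^{g(j)}\le r^{j'-d}.
$$
Since $s\le1$ and $j'-d\ge1/(2q)$, formula (\ref{dQ}) yields, for $K\ge R^q$,
$$
2Q(K)\le2Q(R^q)+\int_{R^q}^Kr^{j'-d-1}dr\le R^q+2qK^{j'-d}.
$$
If $K\ge R^{2q^2}$, then $K^{j'}\ge R^{2q}\ge2R^q$ and $K^d\ge4q$. Each of the last two terms is then at most $K^{j'}/2$, which proves the claim.

After at most $\lceil(1-1/q)/d\rceil\le1/d$ steps the exponent equals $1/q$. So (\ref{ind}) holds with $j=1/q$ and $R=R_0^{(2q^2)^{1/d}}=M$. By Lemma \ref{lem3}, $\hL\le M$ almost everywhere.
\end{proof}

\subsection{Proof of Theorem \ref{th2}}

In both parts a solution exists by Proposition \ref{pr2}, so we have to show that no Lipschitzian trajectory is optimal.

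\vspace{3mm}

{\it First part.} The Lagrangian is built around a total derivative $p(x)\dot x$ with unbounded $p$, which is switched on only at high velocities. A device of this kind is used to produce singular minimizers in \cite{CKOPW}. We add to it a penalty for being late, of the size permitted by (H3).

Let $q=m/(m-1)$ and $s=\gamma-1$. Choose $\beta\in(0,1)$ such that
\begin{equation}\label{beta}
(q-1)\beta^2-qs\beta+1\le0.
\end{equation}
If $m<2$ and $s\ge s_m$, take $\beta=\sqrt{m-1}$. If $s>1$, any $\beta$ close enough to $1$ will do. Note that (\ref{beta}) implies $s\ge\beta/m+1/(q\beta)>\beta$.

For $x>0$ put
$$
\varrho(x)=\ln(e+1/x),\qquad p(x)=x^{-\beta}\varrho(x)^{1/s},
$$
$$
P(x)=\int_0^xp(r)\,dr,\qquad T(x)=\int_0^xp(r)^{1-q}dr.
$$
The functions $p$ and $\varrho\ge1$ decrease. The function $T$ is an increasing bijection of $(0,\infty)$, and $T(x)/x\to0$ as $x\to0$.

Let $\psi(r)=re^{-1/r}$ for $r>0$ and $\psi(r)=0$ for $r\le0$. Both $\psi$ and $\psi^\gamma$ are smooth and convex, $0\le\psi'\le1$, and $r-1\le\psi(r)\le\max\{r,0\}$. For $x>0$ define
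$$
V(x,u)=p(x)\psi(u-\varrho(x)),\qquad W(t,x,u)=T(x)\,\psi\Bigl(\frac{t}{T(x)}-1\Bigr)V(x,u)^\gamma,
$$
and set $V=W=0$ for $x\le0$. Since $\varrho(x)\to\infty$ as $x\downarrow0$, these functions vanish near every point $(t,0,u)$. They are therefore smooth. They are also nonnegative and convex in $u$, and $|W_t|\le V^\gamma$. Finally, let
$$
f(u)=2^{-m}(1+u^2)^{m/2},\qquad\mathcal L=1+\ln\bigl(e^f+e^{V+W}\bigr).
$$
Then $\mathcal L$ is smooth, $\mathcal L_{uu}>0$ because $f''>0$, and
\begin{equation}\label{max}
1+\max\{f,V+W\}\le\mathcal L\le2+\max\{f,V+W\}.
\end{equation}
Hence $\mathcal L\ge\max\{1,|u/2|^m\}$ and $|\mathcal L_t|\le|W_t|\le\mathcal L^\gamma$.

For $z>0$ put
$$
\tau=3T(z),\qquad\Gamma=P(\tau)+2\tau p(\tau)\varrho(\tau),\qquad\Pi=T(z/2)\,\tau^{-s}\Bigl(\frac{zp(z)}4\Bigr)^\gamma.
$$
The number $\Gamma$ will bound what a late trajectory can save, and $\Pi$ will bound its penalty from below.

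\begin{lemma}\label{lem5}
There is $z_*>0$ such that, for $0<z\le z_*$,
$$
\tau\le1,\qquad8\tau\varrho(z/2)\le z,\qquad\Pi>\Gamma+3\tau.
$$
\end{lemma}

\begin{proof}
Let $z\to0$ and write $\sigma=\ln(1/z)$. Then
$$
\tau\asymp T(z/2)\asymp z^{1+\beta(q-1)}\sigma^{-(q-1)/s},\qquad\varrho(\tau)\asymp\varrho(z/2)\asymp\sigma.
$$
This gives the first two inequalities for small $z$. It also gives
$$
\Gamma\asymp\tau^{1-\beta}\sigma^{1+1/s},\qquad\Pi\asymp\tau^{1-s}z^{(1-\beta)(1+s)}\sigma^{1+1/s}.
$$
Thus $\tau/\Gamma\to0$, and
$$
\frac\Pi\Gamma\asymp\tau^{\beta-s}z^{(1-\beta)(1+s)}\asymp z^{(q-1)\beta^2-qs\beta+1}\,\sigma^{(q-1)(s-\beta)/s}\rightarrow\infty
$$
by (\ref{beta}) and the inequality $s>\beta$.
\end{proof}

Put $t_*=3T(z_*)$, and let $x(\cdot)$ be a Lipschitzian function on $[0,t_*]$ with $x(0)=0$ and $x(t_*)=z_*$. We show that it does not minimize $\int_0^{t_*}\mathcal L\,dt$ under these end-point conditions.

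Since $T^{-1}(t/3)/t\to\infty$ as $t\to0$, we have $x(t)<T^{-1}(t/3)$ for small $t>0$. Equality holds at $t_*$. Let $\tau$ be the first positive time of equality and put $z=x(\tau)$. Then $0<z\le z_*$ and $\tau=3T(z)$, so Lemma \ref{lem5} applies.

For all $x$ and $u$ we have
$$
V(x,u)\ge\mathbf 1_{\{x>\tau\}}\,p(x)u-2p(\tau)\varrho(\tau).
$$
Along the trajectory, the first term on the right is the derivative of $P(\max\{x(t),\tau\})$. Therefore
\begin{equation}\label{V}
\int_0^\tau V(x,\dot x)\,dt\ge P(z)-\Gamma.
\end{equation}

Let $t_1$ be the last time before $\tau$ at which $x(t_1)=z/2$. On $[t_1,\tau]$ we have $z/2\le x(t)\le z$ and $t\ge3T(x(t))$. On this interval, therefore,
$$
W\ge T(z/2)V^\gamma,\qquad V\ge p(z)\bigl(\dot x-2\varrho(z/2)\bigr).
$$
The second inequality and Lemma \ref{lem5} give $\int_{t_1}^\tau V\,dt\ge zp(z)/4$. By H\"older's inequality, $\int_{t_1}^\tau W\,dt\ge\Pi$. Combining this with (\ref{max}), (\ref{V}) and Lemma \ref{lem5}, we obtain
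\begin{equation}\label{low}
\int_0^\tau\mathcal L(t,x,\dot x)\,dt\ge P(z)-\Gamma+\Pi>P(z)+3\tau.
\end{equation}

Now consider the absolutely continuous function $w(t)=\min\{T^{-1}(t),z\}$ on $[0,\tau]$, with $w(0)=0$ and $w(\tau)=z$. For $0<t<\tau/3$ we have $t=T(w)$ and $\dot w=p(w)^{q-1}$. Hence $W=0$, $V\le p(w)\dot w$, and
$$
f(\dot w)\le\max\{1,\dot w^m\}=\max\{1,p(w)\dot w\}.
$$
For $t>\tau/3$ we have $\dot w=0$, so $V=W=0$ and $f\le1$. By (\ref{max}), $\mathcal L\le3+p(w)\dot w$ along $w$, and so
$$
\int_0^\tau\mathcal L(t,w,\dot w)\,dt\le P(z)+3\tau.
$$
In view of (\ref{low}), replacing $x$ by $w$ on $[0,\tau]$ strictly lowers the cost.

It remains to rescale the interval to $[0,1]$. The Lagrangian $L(t,x,u)=\mathcal L(t_*t,t_*x,u)$ and the number $a=z_*/t_*$ have all the required properties, because $t_*\le1$.

\vspace{3mm}

{\it Second part.} This is the classical construction of Mani\`a \cite{Ma} and Ball and Mizel \cite{BaM}; only the exponents are chosen for our purpose. Put $\nu=4\gamma-2>6$ and $k=\nu/(\nu-3)\in(1,2)$. Let $\omega\in C^1(\R)$ have bounded derivative and satisfy $\omega(x)=x^k$ on $[0,1]$. Define $L$ by (\ref{ex}). Conditions (C1) and (C2) hold. With a constant $C$ depending only on $\omega$,
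$$
|\nabla_{(t,x)}L|\le C\kappa|\omega(x)-t|\,|u|^\nu\le C\sqrt\kappa\,L^{1/2}|u|^{\nu/2}\le C\sqrt\kappa\,L^{1/2+\nu/4}=C\sqrt\kappa\,L^\gamma.
$$
Take $a=1$. Since $k<2$, the trajectory $t^{1/k}$ has a finite cost $c_0$, which does not depend on $\kappa$.

Let $x(\cdot)$ be admissible and Lipschitzian. The ratio $x(t)/t^{1/k}$ tends to $0$ as $t\to0$ and equals $1$ at $t=1$. So there are $0<t_1<t_2<1$ such that the ratio equals $1/4$ at $t_1$, equals $1/2$ at $t_2$, and stays in $[1/4,1/2]$ in between. On $[t_1,t_2]$ we have $t-\omega(x(t))\ge t/2$. Put $I=\int_{t_1}^{t_2}t^2|\dot x|^\nu dt$. H\"older's inequality gives
$$
\frac{t_2^{1/k}}4\le\int_{t_1}^{t_2}|\dot x|\,dt\le I^{1/\nu}\Bigl(\int_0^{t_2}t^{-2/(\nu-1)}dt\Bigr)^{(\nu-1)/\nu}\le2I^{1/\nu}t_2^{1/k}.
$$
Hence $J(x)\ge\kappa I/4\ge\kappa8^{-\nu}/4$. If $\kappa>4\cdot8^\nu c_0$, no Lipschitzian trajectory is optimal. \qed

\section{Conclusion}

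For Lagrangians that are convex in the velocity and coercive of order $m>1$, we have found all the exponents $\gamma\ge1$ for which $|L_t|\le\xi L^\gamma+\delta(t)$ forces solutions to be Lipschitzian, and for each of them we have bounded the Lipschitz constant in terms of the data. The borderline exponent is admissible for $m\ge2$ and is not admissible for $m<2$. In the setting of \cite{OS}, the condition on $\nabla_xL$ can be dropped, and the linear bound on $L_t$ can be replaced by a quadratic one, but by no higher power. Only the range of exponents is claimed to be optimal. The constants are not, and for $m=\gamma=2$ our bound is triply exponential in $D$.

\end{document}
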